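# Tight Bounds for Model-Checking Bounded Multi-Pushdown Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model-checking of multi-pushdown systems against Multi-CaRet with regular stack constraints, over runs with at most $k$ contexts or $k$ phases. Bansal and Demri proved ExpTime-completeness for contexts and a 2ExpTime upper bound for phases when $k$ is unary, and left the binary case open. We show that for binary $k$ the two problems are NExpTime-complete and 3ExpTime-complete, respectively. For unary $k$, we extend the ExpTime bound from contexts to phases that use at most two stacks each.

We also determine the exponent of the running time for $k$ phases and any fixed number $N\ge2$ of stacks. It is $\Theta(k)$ for two stacks and $\Theta(\lambda_N^k)$ for more, where $\lambda_N<2$ and $\lambda_3$ is the golden ratio. The lower bound holds unconditionally for deterministic multitape Turing machines and all sufficiently large $k$. Finally, for $k$ contexts and two stacks, we lower the exponent from $O(k)$ to $O(\sqrt k)$, at the price of a factor $2^{O(k)}$.

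## 1 Introduction

*Multi-pushdown systems.* A finite control with several stacks models recursive threads that share a finite memory. Two stacks already make reachability undecidable, so verification is carried out on restricted sets of runs. A *context* uses a single stack [19]. A *phase* may push on every stack but pops from only one [13]. Bounding the number of contexts or phases restores decidability.

*Motivations.* Bansal and Demri [7] considered these restrictions for Multi-CaRet, a multi-stack version of the temporal logic CaRet [2], with the bound $k$ in the input. For unary $k$, they proved that model-checking is ExpTime-complete with contexts and in 2ExpTime with phases. For binary $k$ they obtained 2ExpTime and 3ExpTime upper bounds. They left the exact complexity open and conjectured that an exponential blow-up may occur.

A second question concerns the running time. For fixed $k$ and a fixed number of stacks, the known algorithms are polynomial in the system. With phases, the tree-width and split-width bounds of [17, 11] give a polynomial of degree $O(2^k)$. We ask what the optimal degree is.

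*Content.* Call the number of stacks used in a phase its *width*, so that contexts are the phases of width one. Let $\nu=|P|\cdot2^{|\phi|}$ for a system $P$ and a formula $\phi$. We prove the following results.

- **Complexity classes** (Theorem 13). Model-checking is complete for the classes below, where the number of stacks is part of the input.

  | Width of the phases | $k$ unary | $k$ binary |
  |---|---|---|
  | 1 (contexts) | ExpTime [7] | **NExpTime** |
  | at most 2 | **ExpTime** | **2ExpTime** |
  | at most $d$ with $d\ge3$, or unrestricted | 2ExpTime [7, 14] | **3ExpTime** |

  In particular, phase-bounded model-checking of two-stack systems is one exponential easier than the general bounds of [7].

- **The optimal exponent for phases** (Theorem 14). Let $T_N(k)=0$ for $k\le0$, and $T_N(k)=1+T_N(k-1)+\dots+T_N(k-N+1)$ for $k\ge1$. For every fixed number $N\ge2$ of stacks, the problem with $k$ phases is solvable in time $\nu^{O(T_N(k))}$. For sufficiently large $k$, it requires time $|P|^{\Omega(T_N(k))}$ on deterministic multitape Turing machines. Here $T_2(k)=k$, and $T_3(k)+1$ is a Fibonacci number.

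- **Contexts with two stacks** (Corollary 9). The problem is solvable in time $2^{O(k)}\nu^{O(\sqrt k)}$, whereas [7] gives $\nu^{O(k)}$.

*Comparison with earlier works.* We take the translation of formulae into Büchi conditions from [7]; see also [15]. Computing predecessors phase by phase on tuples of finite automata is due to Seth [20], and related constructions appear in [3, 12]. Our contribution on this side is the count of states by the recurrence $T_N$. The NExpTime entry is the elementary part of the table, since its upper bound needs only the guess-and-check scheme of [19, 7].

ExpTime bounds are also known for scope-bounded runs [4, 15]. They do not cover width two. For example, the runs $(\mathit{push}_1\mathit{push}_2)^n\mathit{pop}_1^n\mathit{pop}_2^n$ have two phases, but they are neither scope-bounded nor hole-bounded [1]. The closest work for width two is that of Atig, Narayan Kumar and Saivasan [5], who obtain ExpTime algorithms for reachability and LTL on ordered systems that push only on adjacent stacks. Our width-two bound rests on the same phenomenon, and we claim no priority for its special case of plain reachability.

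La Torre, Madhusudan and Parlato [14] used the redistribution of a word among stacks to capture double exponential time. Our lower bound refines this idea so that the number of columns checked in $k$ phases is exactly $T_N(k)$. It also uses Cook's recursive evaluation of a computation [10]. Swernofsky and Wehar [21] combined Cook's method with the time hierarchy theorem for intersections of a pushdown automaton with finite automata; see [6] for explicit exponents. For two stacks, our lower bound is essentially their argument.

For contexts, the fine-grained analysis of [9] gives an exponent linear in $k$. Our square-root bound uses planar separators [16], and it is analogous to Paterson's square-root space simulation of one-tape machines [18].

## 2 Preliminaries

We write $[N]$ for $\{1,\dots,N\}$. Stack contents are written with the top letter first. Hardness refers to polynomial-time many-one reductions.

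### 2.1 Multi-Pushdown Systems

We use the model of [7]. A *multi-pushdown system* $P=(G,N,\Gamma,\Delta_1,\dots,\Delta_N)$ has a finite set $G$ of states and $N$ stacks over a finite alphabet $\Gamma$. A transition in $\Delta_s$ reads the state and the top letter of stack $s$, which is then called *active*. It changes the state and performs one action on that stack:

- a *call* pushes a letter;
- a *return* pops the top letter;
- an *internal* action rewrites the top letter, possibly into itself.

Each stack initially holds a letter $\bot$ that is never pushed, popped or changed. Thus an internal action can test whether a stack is empty. The size $|P|\ge N$ is the length of an encoding of $P$. In [7] the state also names the next active stack, which can be arranged in polynomial time.

The *shape* of a run is its sequence of pairs (active stack, type of action).

For upper bounds we use *simple systems*. Their stacks start as the empty word $\varepsilon$, and each transition names a stack and an operation $\mathit{push}(a)$, $\mathit{pop}(a)$ or $\mathit{nop}$. These count as calls, returns and internal actions. Only $\mathit{pop}(a)$ has a precondition on the stack, namely that its top letter is $a$.

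For a simple system with one stack, write $x\leadsto y$ if $(x,\varepsilon)\to^*(y,\varepsilon)$. We use two standard facts [8]. The relation $\leadsto$ is computable in polynomial time. So is the set of states $x$ such that some run from $(x,\varepsilon)$ visits a given set of states infinitely often.

### 2.2 Restrictions on Runs

**Definition 1.** Let $h\in D\subseteq[N]$. A *phase of type* $(h,D)$ is a possibly empty run in which all active stacks belong to $D$ and all returns are on stack $h$. The *width* of the type is $|D|$.

A *schedule* is a sequence of $k\ge1$ types. A run *follows* it if the run is a concatenation of $k$ phases of these types, of which only the last may be infinite. A run is *$(k,d)$-bounded* if it follows a schedule of $k$ types of width at most $d$.

The $(k,1)$-bounded runs are those with at most $k$ contexts. The $(k,N)$-bounded runs are those with at most $k$ phases in the sense of [13].

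For $d\ge2$, define
$$T_d(j)=0\quad(j\le0),\qquad T_d(j)=1+\sum_{i=1}^{d-1}T_d(j-i)\quad(j\ge1).$$
This sequence is nondecreasing, and $T_d(j)=2T_d(j-1)-T_d(j-d)$ for $j\ge2$. It follows that
$$j\le T_d(j)\le2^{j-1}\quad(j\ge1),\qquad T_d(j)\le2T_d(j-1)\quad(j\ge2).\tag{1}$$

We have $T_2(j)=j$. For $d\ge3$, let $\lambda_d\in(1,2)$ be the positive root of $x^{d-1}=x^{d-2}+\dots+1$. The positive sequences $T_d(j)+1/(d-2)$ and $\lambda_d^j$ satisfy the same homogeneous recurrence, whose coefficients are nonnegative. Hence $T_d(j)=\Theta(\lambda_d^j)$ for fixed $d\ge3$.

## 3 The Specification Language

### 3.1 Definition

We recall the logic Multi-CaRet$^{\rm reg}$ of [7]. Its formulae are
$$\phi::=g\mid s\mid\mathsf{call}\mid\mathsf{return}\mid\mathsf{internal}\mid\mathsf{in}(s,\mathcal A)\mid\neg\phi\mid\phi\vee\phi\mid\mathsf X\phi\mid\phi\,\mathsf U\,\phi\mid\mathsf X_s^b\phi\mid\phi\,\mathsf U_s^b\,\phi,$$
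where $g\in G$, $s\in[N]$, $b\in\{\mathsf a,\mathsf c\}$ and $\mathcal A$ is a finite automaton. They are evaluated at positions of infinite runs.

The atoms test the state, the active stack, the action, and whether $\mathcal A$ accepts the content of stack $s$. The operators $\mathsf X$ and $\mathsf U$ are those of LTL. The indexed operators move between positions at which $s$ is active. For $b=\mathsf a$ they move forward at the same stack level, skipping from a call past its matching return. For $b=\mathsf c$ they move back to the innermost pending call. The size $|\phi|$ is the number of symbols plus the sizes of the automata.

Our upper bounds use the logic only through Theorem 2. Our lower bounds use only the formula $\mathsf Ff$, which says that the state $f$ is eventually visited.

### 3.2 Decision Problems

For $d\ge1$, the problem $\mathrm{MC}_d$ is defined as follows.

**Input:** a system $P$, a state $g_0$, a formula $\phi$ and a bound $k\ge1$.

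**Question:** does some infinite $(k,d)$-bounded run from $(g_0,\bot,\dots,\bot)$ satisfy $\phi$?

Following [7], we write BMC for $\mathrm{MC}_1$ and PBMC for the problem with no restriction on the width. Throughout, $\nu=|P|\cdot2^{|\phi|}$.

## 4 From Model-Checking to Reachability

**Theorem 2** ([7, Sections 4 and 5.1]). *From $P$, $g_0$ and $\phi$, one can compute in time $\nu^{O(N)}$ an $N$-stack system $\widehat P$ with initial states and a generalized Büchi condition, such that the following two sets of runs have the same shapes:*

- *the infinite runs of $P$ from $(g_0,\bot,\dots,\bot)$ that satisfy $\phi$;*
- *the accepting runs of $\widehat P$ from its initial configurations.*

The size bound is read off the construction. A state of $\widehat P$ consists of a state of $P$, one atom of the closure of $\phi$ and two bits for each stack, and one set of states for each automaton in $\phi$.

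**Lemma 3.** *In Theorem 2, one can replace $\widehat P$ by a simple system $S$ with a single Büchi set, computed in time $\nu^{O(N^2)}$.*

*Proof.* A cyclic counter reduces the Büchi sets to one. Next, keep the top letter of every stack in the control state. A call pushes the previous top letter, a return pops a letter into the control, and an internal action becomes a $\mathit{nop}$. Both steps preserve shapes. The second multiplies the number of states by the $N$-th power of the size of the stack alphabet. ∎

From now on, $Q$ is the set of states of $S$. An *initial configuration* of $S$ has an initial state and empty stacks.

**Lemma 4.** *Given $S$ and a schedule $\sigma$, one can compute in polynomial time a set $W\subseteq Q$ with the following property. An accepting run from an initial configuration follows $\sigma$ if and only if some finite run from an initial configuration follows $\sigma$ and ends in a state of $W$.*

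*Proof.* Let $(h,D)$ be the last type of $\sigma$. Let $W$ contain the states from which, with empty stacks, there is an accepting infinite phase of type $(h,D)$. To compute $W$, delete the transitions that this type forbids and turn the operations on $D\setminus\{h\}$ into $\mathit{nop}$. This leaves a Büchi problem for one stack.

Adding letters at the bottom of the stacks disables no operation. So a finite run that follows $\sigma$ and ends in $W$ extends to an accepting run that follows $\sigma$.

Conversely, cut the last phase of an accepting run at a position where the height of stack $h$ is minimal in that phase. The rest of the run never pops a letter present at that position, so the state there belongs to $W$. ∎

## 5 Complexity Analysis with Bounded Runs

### 5.1 Backward Analysis of Phases

A *representation* consists of nondeterministic finite automata $\mathcal A_1,\dots,\mathcal A_N$ over the stack alphabet, with state sets $V_1,\dots,V_N$, and a set $X\subseteq Q\times V_1\times\dots\times V_N$. Write $L(v)$ for the language accepted from a state $v$. The representation denotes the set
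$$\{(q,w_1,\dots,w_N):\text{ some }(q,v_1,\dots,v_N)\in X\text{ has }w_i\in L(v_i)\text{ for all }i\}.$$

The next lemma is a version of the construction in [20], with the sizes made explicit.

**Lemma 5.** *Let $(h,D)$ be a type and $E=D\setminus\{h\}$. Consider a representation of a set $C$ in which all tuples of $X$ have the same $V_i$-component for each $i\notin D$. Put $R=Q\times\prod_{i\in E}V_i$.*

*The configurations that reach $C$ by a phase of type $(h,D)$ have a representation with at most $|R|$ tuples, in which $\mathcal A_h$ gains $|R|$ states and the other automata are unchanged. It is computable in time polynomial in $|S|$, $|R|$ and the size of the given representation.*

*Proof.* We may assume $X\ne\emptyset$. Define a one-stack simple system $B$ with states $R\uplus V_h$ and the following transitions.

1. If $S$ goes from $q$ to $q'$ by an operation on stack $h$, or by a $\mathit{nop}$ on a stack of $E$, then $B$ goes from $(q,\boldsymbol v)$ to $(q',\boldsymbol v)$ by the same operation.
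2. If $S$ goes from $q$ to $q'$ by $\mathit{push}(a)$ on a stack $i\in E$, and $v_i'\xrightarrow{a}v_i$ in $\mathcal A_i$, then $B$ goes from $(q,\boldsymbol v)$ to $(q',\boldsymbol v[i:=v_i'])$ by $\mathit{nop}$.
3. If $(q,v_1,\dots,v_N)\in X$, then $B$ goes from $(q,(v_i)_{i\in E})$ to $v_h$ by $\mathit{nop}$.
4. If $v\xrightarrow{a}v'$ in $\mathcal A_h$, then $B$ goes from $v$ to $v'$ by $\mathit{pop}(a)$.

The new automaton for stack $h$ has states $R\uplus V_h$. It has a transition $x\xrightarrow{a}y$ if $x\leadsto x'$ in $B$ for some $x'$ with a $\mathit{pop}(a)$ transition to $y$. A state $x$ is accepting if $x\leadsto z$ for an accepting state $z$ of $\mathcal A_h$. Cutting a run of $B$ at the pops of the letters of $w$ shows that
$$w\in L(x)\iff(x,w)\to^*(z,\varepsilon)\text{ in }B\text{ for some accepting state }z\text{ of }\mathcal A_h.\tag{2}$$

The new set of tuples has one element for each $(q,\boldsymbol v)\in R$. Its state is $q$, its components in $E$ are $\boldsymbol v$, and its $h$-component is $(q,\boldsymbol v)$. Its components outside $D$ are the common ones of $X$.

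To check correctness, note that $(q,w_1,\dots,w_N)$ reaches $C$ by a phase of type $(h,D)$ exactly when there are a tuple $(q',v_1',\dots,v_N')\in X$ and a path of permitted transitions from $q$ to $q'$ such that:

- the operations on stack $h$ turn $w_h$ into a word of $L(v_h')$;
- for $i\in E$, the word $u_i$ added to stack $i$ satisfies $u_iw_i\in L(v_i')$;
- for $i\notin D$, we have $w_i\in L(v_i')$.

The second condition says that $\mathcal A_i$ has a path $v_i'\xrightarrow{u_i}v_i$ with $w_i\in L(v_i)$. Rule 2 traces such a path backwards while $u_i$ is pushed. By (2), the first two conditions can therefore be met exactly when some $\boldsymbol v$ satisfies $w_h\in L((q,\boldsymbol v))$ and $w_i\in L(v_i)$ for all $i\in E$. The third condition does not depend on the chosen tuple. This is the set denoted by the new representation. ∎

**Proposition 6.** *The existence of an accepting $(k,d)$-bounded run of $S$ from an initial configuration can be decided:*

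*(I) for $d=1$, in nondeterministic time polynomial in $|S|$ and the value of $k$;*

*(II) for $d\ge2$, in deterministic time $|S|^{O(dk+kT_d(k))}$;*

*(III) for $d=N\ge2$, in deterministic time $|S|^{O(T_N(k))}$.*

*Proof.* Fix a schedule and compute $W$ by Lemma 4. Start with one-state automata accepting all words, and with one tuple for each state of $W$. Apply Lemma 5 once for each phase, from the last phase to the first. Accept if some final tuple consists of an initial state of $S$ and accepting states of the automata.

To meet the hypothesis of Lemma 5 in (I) and (II), replace $X$ before each application by one nondeterministically chosen tuple of $X$. This is correct because taking predecessors commutes with unions. In (III) we may take $D=[N]$ in every type. The hypothesis is then vacuous, and no choice is needed.

In (I) we always have $R=Q$, so every automaton has at most $1+k|Q|$ states. Guessing the schedule as well proves (I).

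Now let $d\ge2$, $T=T_d$ and $m=|Q|+1$. We claim that in the $j$-th application $|R|\le|Q|\,m^{T(j)-1}$, and that the new automaton has at most $m^{T(j)}$ states.

Each application modifies only one automaton. So the automata indexed by $E$ were last modified in pairwise distinct earlier applications, except for those that still have one state. There are at most $d-1$ of them. By induction and monotonicity of $T$,
$$\prod_{i\in E}|V_i|\le m^{T(j-1)+\dots+T(j-d+1)}=m^{T(j)-1}.$$
Also $|V_h|\le m^{T(j-1)}\le m^{T(j)-1}$. Hence $|V_h|+|R|\le(1+|Q|)\,m^{T(j)-1}=m^{T(j)}$, which proves the claim.

One execution thus takes time $|S|^{O(T(k))}$. For (II), enumerate the at most $N^{dk}$ schedules and the at most $m^{kT(k)}$ sequences of choices. For (III), enumerate the $N^k$ schedules and use $k\le T(k)$. ∎

### 5.2 Context-Bounded Runs with Two Stacks

A *pattern of order* $p$ is a partition of $[2p]$ into pairs, each coloured 1 or 2, such that no two pairs of the same colour cross. Two pairs $\{i,j\}$ and $\{i',j'\}$ cross if $i<i'<j<j'$.

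A pattern is determined by the colour of each position and by whether the position is the smaller one of its pair. So there are at most $16^p$ patterns of order $p$, and they can be listed in time $2^{O(p)}$.

**Lemma 7.** *Let $Z$ be a set with $|Z|\ge2$, let $R_1,R_2\subseteq Z^4$, and fix a pattern of order $p\ge1$ and elements $z_0,z_{2p}\in Z$. One can decide in time $|Z|^{O(\sqrt p)}$ whether there are $z_1,\dots,z_{2p-1}\in Z$ such that $R_s(z_{i-1},z_i,z_{j-1},z_j)$ holds for every pair $i<j$ of colour $s$.*

*Proof.* Draw the path $z_0,1,z_1,2,\dots,2p,z_{2p}$ on a line, with the variables and the positions as vertices. Draw the pairs of colour 1 as arcs above the line and those of colour 2 as arcs below it. Contracting the arcs yields the incidence graph of the variables and constraints, which is therefore planar.

Recursive use of the planar separator theorem [16] gives, in polynomial time, a tree decomposition of this graph of width $O(\sqrt p)$. In every bag, replace each constraint by its at most four variables. The result is a tree decomposition of width $O(\sqrt p)$ in which the variables of each constraint share a bag. Dynamic programming over the assignments to the bags decides the question. ∎

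**Proposition 8.** *If $S$ has two stacks, the existence of an accepting $(k,1)$-bounded run from an initial configuration is decidable in time $2^{O(k)}|S|^{O(\sqrt k)}$.*

*Proof.* Fix an initial state $q_0$ and one of the $2^k$ schedules, and compute $W$ by Lemma 4. Form a simple system $S'$ with states $Z=(Q\times[k])\cup\{e_1,e_2\}$ as follows.

- The $j$-th copy of $Q$ has the transitions permitted in the $j$-th context.
- There are $\mathit{nop}$ transitions from $(q,j)$ to $(q,j+1)$, from $W\times\{k\}$ to $e_1$, and from $e_1$ to $e_2$.
- In state $e_s$, any letter may be popped from stack $s$.

We must decide whether $((q_0,1),\varepsilon,\varepsilon)\to^*(e_2,\varepsilon,\varepsilon)$. Assigning each new $\mathit{nop}$ to the stack of the context it ends, every such run has at most $K=k+2$ contexts.

Say that there is a *silent move* from $x$ to $y$ if $x\leadsto y$ in the restriction of $S'$ to one of its stacks. A silent move can be executed with any stack contents and leaves them unchanged.

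Let $R_s(x,x',y,y')$ hold if, for some letters $a_1,\dots,a_l$ with $l\ge0$, there are

- a path from $x$ to $x'$ performing $\mathit{push}(a_1)\cdots\mathit{push}(a_l)$ on stack $s$, and
- a path from $y$ to $y'$ performing $\mathit{pop}(a_l)\cdots\mathit{pop}(a_1)$ on stack $s$,

where both paths may also contain silent moves. Following the first path forwards and the second backwards reduces this to reachability in a graph on $Z^2$. So $R_s$ is computable in polynomial time.

We claim that the required run exists if and only if the constraints of Lemma 7, with $z_0=(q_0,1)$ and $z_{2p}=e_2$, are satisfiable for some pattern of order $p\le2K$.

Given a solution, concatenate the $2p$ witnessing paths. Pairs of the same colour do not cross, so each block of pops finds the word pushed by its partner on top of the stack. Both stacks are empty at the end.

Conversely, take a run. Replace by a silent move each maximal segment that goes from a push to its matching pop within one context, and then each remaining $\mathit{nop}$. In each context, the remaining operations are some pops followed by some pushes.

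For contexts $i<j$, the stack discipline implies that the pushes of context $i$ matched in context $j$ are consecutive among the remaining operations, and so are their pops. These nonempty blocks and their pairing form a pattern. The states at the block boundaries satisfy its constraints. If no operation remains, use a pattern of order one with $l=0$.

For each stack, the pairs $(i,j)$ that occur form a noncrossing simple graph on the contexts of that stack. Such a graph is outerplanar, so it has at most twice as many edges as vertices. Hence $p\le2K$, and the claim follows.

There are $2^{O(k)}$ schedules and patterns. Each costs $(k|S|)^{O(\sqrt k)}$ by Lemma 7, and $k^{O(\sqrt k)}=2^{O(k)}$. ∎

Together with Lemma 3, this gives the following bound.

**Corollary 9.** *BMC for systems with two stacks is solvable in time $2^{O(k)}\nu^{O(\sqrt k)}$.*

### 5.3 Lower Bounds

We now return to the model of Section 2.1, in which emptiness of a stack can be tested. One phase will generate a word that encodes a computation. The other phases will check the word column by column.

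A *table* over an alphabet $\Sigma$ is a word $u_1\#u_2\#\cdots\#u_r$ with *rows* $u_i\in\Sigma^*$. It is *good*, with *row length* $\ell\ge1$, if:

- $r$ is even;
- all rows have length $\ell$;
- $u_{2i-1}=u_{2i}$ for all $i\le r/2$.

A table is good if and only if its reversal is good. To *store* a table on a stack, we push a delimiter $\dagger$ and then the table.

**Lemma 10.** *Fix $N\ge2$. Given $\Sigma$, one can construct an $N$-stack system with a state $f$, in polynomial time of degree independent of $N$, with the following properties. Suppose it starts with one table stored on stack 2 and nothing else on the stacks.*

*(I) If it can reach $f$, then the table is good.*

*(II) If the table is good with row length at most $T_N(k)$, then it can reach $f$ within $k$ phases.*

*Proof.* The system performs *passes*. In a pass it chooses a nonempty stack $h$ and a possibly empty set $J=\{j_1<\dots<j_p\}$ of other stacks. It pushes $\dagger$ on each stack of $J$, and then pops the topmost table of stack $h$ together with its delimiter.

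Let $u_1\#\cdots\#u_r$ be this table in the order in which it is popped. The system nondeterministically factors each row as
$$u_i=a_i\,u_{i,j_1}\cdots u_{i,j_p}\qquad(a_i\in\Sigma).$$
It pushes the letters of $u_{i,j}$ on stack $j$ as it reads them, and pushes every $\#$ on all stacks of $J$. This stores the *child* table $u_{1,j}\#\cdots\#u_{r,j}$ on each stack $j\in J$. Meanwhile, the control checks that $r$ is even and that $a_{2i-1}=a_{2i}$ for all $i$. The system blocks if the factorization or a check fails.

Between passes, the system may test that all stacks are empty and enter $f$. The control holds at most two letters of $\Sigma$, together with information whose size depends only on $N$. This gives the bound on the construction.

(I) In a run that reaches $f$, every stored table is consumed by some pass. We show by backward induction on the passes that each consumed table is good. Its children are consumed later, so they are good, say with row lengths $\ell_j$. Then every row $u_i$ has length $1+\sum_j\ell_j$. The rows $u_{2i-1}$ and $u_{2i}$ agree on their first letter and on every other factor, so they are equal.

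(II) Number the phases downwards from $k$ to $1$. Choose a sequence of stacks $(h_l)_{l\in\mathbb Z}$ of period $N$ that runs through all stacks and has $h_k=2$. We maintain the following invariant before phase $j$.

> For $j-N<l\le j$, every table on stack $h_l$ is good and has row length at most $T_N(l)$.

The invariant holds for $j=k$. Phase $j$ consumes all tables on stack $h_j$. For such a table, with row length $\ell\le T_N(j)$, the recurrence lets us write
$$\ell=1+\sum_{l=j-N+1}^{j-1}\ell_l\qquad\text{with }0\le\ell_l\le T_N(l).$$
Take $J=\{h_l:\ell_l>0\}$, and cut all rows at the same places so that stack $h_l$ receives $\ell_l$ columns. All children are then good. At the end of the phase, the stack $h_j=h_{j-N}$ is empty, so the invariant holds for $j-1$.

For $j=0$ the invariant says that all stacks are empty. The final tests are internal actions and need no new phase. ∎

We use deterministic one-tape Turing machines in the following standard form. Let $C(t,i)$ be the content of cell $i\ge0$ at time $t$, including the state if the head is there. Cell 0 holds an end marker and is never visited. For $i\ge1$, a local rule $\delta$ gives
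$$C(t+1,i)=\delta\big(C(t,i-1),C(t,i),C(t,i+1)\big).$$
The machine accepts at time $\tau$ if $C(\tau,1)$ is a designated symbol $\mathit{acc}$. Every deterministic multitape machine can be put in this form with quadratic slowdown.

**Proposition 11.** *There is an absolute integer constant $c\ge1$ with the following property. Fix $N\ge2$ and a machine $M$ as above. From an input $x$ and an integer $b\ge2$, one can construct in time $O((|x|+b)^c)$ an $N$-stack system with an initial state and a state $f$ such that:*

*(I) if $f$ is reachable, then $M$ accepts $x$;*

*(II) for every $k\ge1$, if $M$ accepts $x$ at a time $\tau\le b^{T_N(k)}-2$, then some infinite run with at most $k+1$ phases visits $f$.*

*Proof.* We first describe a recursive program with two counters $t$ and $i$ over $\mathbb N$. Its procedure $\mathrm{Verify}(\gamma)$ has three cases, and a failed check blocks the program.

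1. If $i=0$, check that $\gamma$ is the end marker.
2. If $i>0$ and $t=0$, check that $\gamma=C(0,i)$. This symbol depends only on $\min(i,|x|+2)$. The program finds that value by decrementing $i$ at most $|x|+2$ times, and then restores $i$.
3. Otherwise, guess $\gamma_1,\gamma_2,\gamma_3$ with $\delta(\gamma_1,\gamma_2,\gamma_3)=\gamma$. Decrement $t$ and $i$, and call $\mathrm{Verify}(\gamma_1)$. Increment $i$ and call $\mathrm{Verify}(\gamma_2)$. Increment $i$ and call $\mathrm{Verify}(\gamma_3)$. Decrement $i$ and increment $t$.

By induction on $t$, a call can terminate exactly when $\gamma=C(t,i)$. It then restores the counters, and they never exceed the initial value of $t+i$.

The main program starts from $t=i=0$, increments $i$ once, increments $t$ any number of times, and calls $\mathrm{Verify}(\mathit{acc})$. It can terminate if and only if $M$ accepts $x$. If $M$ accepts at time $\tau$, it can terminate with both counters at most $\tau+1$ throughout. The program has $O(|x|+1)$ control states.

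*Encoding the counters.* Let $\Sigma=\{0,\dots,b-1\}^2$. A row encodes the two counters in base $b$, one on each track. The counter operations are increment, decrement, and the tests $=0$ and $\ne0$. Each is performed by a nondeterministic letter-to-letter transducer with a constant number of states, in either order of the digits. The transducer rejects on overflow, underflow or a failed test.

*The first phase.* The system simulates the control of the program and keeps the recursion on stack 1. It begins by pushing on stack 2 the delimiter $\dagger$ and a row $v_0$ of zeros, of any positive length. It simulates the $n$-th counter operation as follows.

- Push $\#$ on stack 2 and a marker on stack 1.
- Guess a row $u_n$, pushing each letter on both stacks. Then push $\#$ on stack 2.
- Pop stack 1 down to and including the marker. This reads the reversal of $u_n$. Apply the transducer of the operation to it, and push the output $v_n$ on stack 2. Block if the transducer rejects.

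The rows $v_{n-1}$ and $u_n$ are interpreted with the least significant digit first for odd $n$, and with the most significant digit first for even $n$. This accounts for the reversal between $u_n$ and $v_n$. The control keeps the parity of $n$.

When the program terminates, say after $p$ counter operations, the system pushes $\#$ and an arbitrary row $u_{p+1}$ on stack 2. All pops so far were on stack 1, which is now empty. Stack 2 stores the table
$$v_0\#u_1\#v_1\#u_2\#\cdots\#v_p\#u_{p+1}.$$

*The remaining phases.* The system continues as in Lemma 10 and has an internal loop at $f$. The whole construction takes polynomial time in $|x|+b$, with a degree independent of $M$ and $N$.

If $f$ is reached, the table is good, so $u_n=v_{n-1}$ for all $n$. Every guessed row then holds the true counter values. Hence the program has a terminating execution, which proves (I).

For (II), take a terminating execution whose counters are at most $\tau+1<b^{T_N(k)}$, and guess the true values with $T_N(k)$ digits. The table is good, so Lemma 10(II) reaches $f$ within $k$ further phases. ∎

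For contexts, the classical simulation of a tape by two stacks is enough.

**Lemma 12.** *BMC with binary $k$ is NExpTime-hard, even for two stacks and the formula $\mathsf Ff$.*

*Proof.* Let $M$ be a nondeterministic one-tape machine running in time $2^{p(n)}$ for a polynomial $p$. A system of polynomial size loads the input $x$ and keeps the two halves of the tape on its stacks. It simulates each move by a constant number of transitions. On acceptance it enters $f$ and loops on stack 1.

Thus $f$ is reachable only if $M$ accepts $x$, and in that case it is reachable in $O(|x|+2^{p(|x|)})$ steps. One plus this bound is a sufficient number of contexts, and it has polynomially many bits. ∎

### 5.4 Complexity Results

**Theorem 13.**

*(I) BMC is NExpTime-complete for binary $k$.*

*(II) $\mathrm{MC}_2$ is ExpTime-complete for unary $k$ and 2ExpTime-complete for binary $k$. The same holds for PBMC on systems with two stacks.*

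*(III) PBMC and every $\mathrm{MC}_d$ with $d\ge3$ are 2ExpTime-complete for unary $k$ and 3ExpTime-complete for binary $k$.*

*The lower bounds hold for the formula $\mathsf Ff$, with two stacks in (I) and (II) and three stacks in (III).*

*Proof.* The system $S$ of Lemma 3 is computable in exponential time and does not depend on $k$. So (I) follows from Proposition 6(I) and Lemma 12.

Proposition 6(II) gives time $|S|^{O(k^2)}$ for $d=2$. For any $d$, we may assume $d\le\max(N,2)$, and (1) then gives time $|S|^{O(Nk+k2^k)}$. These are the upper bounds in (II) and (III).

For the lower bounds, let $M$ run in time $2^{\theta}$, where $\theta=\theta(|x|)\ge1$. Apply Proposition 11 with $b=2$. Whenever $T_N(k)\ge\theta+1$, the machine accepts $x$ if and only if a run with at most $k+1$ phases satisfies $\mathsf Ff$. Let $p$ be a polynomial.

For $N=2$, take $k=\theta+1$. This number can be written in polynomial time in unary if $\theta=p(|x|)$, and in binary if $\theta=2^{p(|x|)}$. This gives ExpTime-hardness and 2ExpTime-hardness.

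For $N=3$, we have $T_3(j)\ge2T_3(j-2)$, so $T_3(2l+3)\ge2^{l+1}$. When $\theta=2^l$, we can therefore take $k=2l+3$. The choice $l=p(|x|)$ gives 2ExpTime-hardness for unary $k$. The choice $l=2^{p(|x|)}$ gives 3ExpTime-hardness for binary $k$. ∎

**Theorem 14.**

*(I) PBMC for systems with $N\ge2$ stacks is solvable in deterministic time $\nu^{O(N^2T_N(k))}$.*

*(II) There are absolute constants $\epsilon>0$ and $k_0$ such that, for all fixed $N\ge2$ and $k\ge k_0$, no deterministic multitape Turing machine solves PBMC with $N$ stacks and $k$ phases in time $O(|P|^{\epsilon T_N(k)})$. This holds even for the formula $\mathsf Ff$.*

*Proof.* Part (I) follows from Lemma 3 and Proposition 6(III).

For (II), let $c$ be the constant of Proposition 11, and put $\epsilon=1/(12c)$ and $k_0=13c$. Suppose that an algorithm runs in time $O(|P|^e)$ with $e=\epsilon T_N(k)$. By (1), $e\ge1$.

Put $T=T_N(k-1)\ge12$ and $r=\lfloor T/3\rfloor$. By the time hierarchy theorem, some language $L$ is decidable in time $O(n^r)$ but not in time $O(n^{r-1})$. A one-tape machine decides $L$ in $O(n^{2r})$ steps, which is at most $n^T-2$ for large $n$.

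Proposition 11, with $b=|x|=n$, thus reduces $L$ on long inputs to instances with $N$ stacks and $k$ phases, in time $O(n^c)$. Hence $L$ is decidable in time $O(n^{ce})$. But (1) gives
$$ce=\frac{T_N(k)}{12}\le\frac T6\le\frac T3-2\le r-1,$$
which contradicts the choice of $L$. ∎

For a fixed number $N$ of stacks, the optimal exponent is therefore $\Theta(k)$ if $N=2$ and $\Theta(\lambda_N^k)$ if $N\ge3$. For three stacks, $\lambda_3=(1+\sqrt5)/2$.

## 6 Conclusion

Theorem 13 settles the binary case left open by Bansal and Demri. The conjectured exponential blow-up occurs for phases. For contexts the complexity rises only from ExpTime to NExpTime, so the earlier 2ExpTime bound is not tight unless NExpTime $=$ 2ExpTime. For phases, the sequence $T_N$ describes both the growth of the automata in the backward analysis and the number of columns that a system can check. This is why the two bounds of Theorem 14 meet for each fixed $N$.

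We have not determined how the optimal exponent depends on $N$, since those bounds differ by a factor $O(N^2)$. For phases of width two and a fixed number $N\ge3$ of stacks, the exponent lies between $\Omega(k)$ and $O(k^2)$. We also prove no lower bound matching Corollary 9.
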